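\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Exp}{\operatorname{\mathbb{E}}}
\renewcommand{\Pr}{\operatorname{\mathbb{P}}}
\DeclareMathOperator{\poly}{poly}
\newcommand{\black}{\mathtt{black}}
\newcommand{\white}{\mathtt{white}}

\title{A Short Analysis of the 2-State MIS Process\\
on Sparse and on Dense Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The 2-state MIS process is a self-stabilizing rule for finding a maximal
independent set. Vertices are black or white, and in each round a fair coin
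recolors every black vertex that has a black neighbor and every white vertex
that has none. Giakkoupis and Ziccardi proved that on $G_{n,p}$, with
$p\le \poly(\log n)\cdot n^{-1/2}$ or $p\ge 1/\poly(\log n)$, the process
stabilizes from any initial coloring in $\poly(\log n)$ rounds w.h.p.

We give a short, self-contained proof of this theorem. The original proof
distinguishes several kinds of configurations and finds a source of progress
for each. We instead bound the total activity of the vertices over time, and
conclude by one double count. For $p=O(\sqrt{\log(n)/n})$ this gives
$O(\log^{4.5}n)$ rounds, in place of $O(\log^{5.5}n)$.
\end{abstract}

\section{Introduction}

A maximal independent set (MIS) of a graph is a set of pairwise non-adjacent
vertices that contains a neighbor of every vertex outside it. Computing one is
a basic symmetry breaking task, which classical randomized distributed
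algorithms solve in $O(\log n)$ rounds~\cite{ABI86,Luby86}. The task is harder
if vertices have constant memory and the algorithm must be self-stabilizing,
that is, must succeed from every initial configuration.

The \emph{2-state MIS process} of Giakkoupis and Ziccardi~\cite{GZ23} meets
both requirements with one bit per vertex. A vertex is \emph{active} if it is
black with a black neighbor, or white without one. In each round all active
vertices choose new colors, independently and uniformly at random. Once no
vertex is active, the black vertices form an MIS. The rule uses no identifiers
and no knowledge of the graph, and it can be run in the beeping
model~\cite{CK10} with sender collision detection.

The main result of~\cite{GZ23} is a poly-logarithmic bound on the
stabilization time on $G_{n,p}$, for $p\le\poly(\log n)\cdot n^{-1/2}$ and for
$p\ge1/\poly(\log n)$. Its authors conjectured such a bound for all graphs,
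but Brinker, Emek and Louidor~\cite{BEL26} recently disproved the conjecture,
so some use of the graph's structure is unavoidable. We know of no proof of
the result on $G_{n,p}$ other than the original one.

\subsection{Our Contribution}

We give a simpler proof of that result, in the following form.

\begin{theorem}\label{thm:main}
Let $0\le p\le 1$ and $\gamma=np^2+\log n$. With probability $1-O(n^{-2})$, a
graph drawn from $G_{n,p}$ is such that, for every initial coloring, each of
the following bounds on the stabilization time of the 2-state MIS process
holds with probability at least $1-n^{-2}$:
\begin{enumerate}[(a)]
\item $O(\gamma\log\gamma\cdot\log^{3.41}n)$;
\item $O(p^{-1}\log^3 n)$, provided $p>0$.
\end{enumerate}
In particular, if $p\le\poly(\log n)\cdot n^{-1/2}$ or $p\ge1/\poly(\log n)$,
then the stabilization time is at most $\poly(\log n)$ w.h.p.
\end{theorem}

The hidden constants are absolute, and the initial coloring may depend on the
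graph. The last assertion is Theorem~2 of~\cite{GZ23}. Its quantitative
version, Theorem~19 there, gives $O(\log^{5.5}n)$ rounds with probability
$1-O(n^{-2})$ if $p=O(\sqrt{\log(n)/n})$ or $p=\Omega(1/\log^{2.5}n)$.
Part~(b) matches this in the second range, and part~(a) gives
$O(\log^{4.5}n)$ in the first.\footnote{Remark~24 of~\cite{GZ23} anticipates
that a logarithmic factor can be saved.} We obtain no poly-logarithmic bound
for the intermediate values of $p$, and we do not consider the 18-state
process that~\cite{GZ23} introduces to cover them.

\subsection{Analysis Overview and Techniques}

Every vertex that is not yet stable is active or has an active neighbor. We
show that the process does not have enough activity to sustain this for long.
There are two limits on activity.

The first is global. An active vertex with $d-1$ active neighbors soon joins
the MIS for good with probability $\Omega(1/d)$. Charge it $1/d$ for this
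round. The vertices that join form an independent set, so the expected sum of
all charges, over the \emph{entire execution}, is $O(\alpha\log n)$, where
$\alpha$ is the independence number. Every round before stabilization costs at
least $1$, and $\alpha=O(p^{-1}\log n)$ in $G_{n,p}$ w.h.p. This already
yields part~(b).

The second is local. If a vertex shares few neighbors with each of its
neighbors, then it is active in only a small expected fraction of the rounds
of any long enough interval.

For part~(a), we consider the subgraph induced by the non-stable vertices, and
call its $O(p^{-1}\log n)$ vertices of largest degree \emph{hubs}. We count
the pairs $(v,t)$ such that $v$ is not stable in round $t$. The local limit
bounds the number of pairs that active hubs account for, and the global limit
bounds the rest. It follows that the expected number of non-stable vertices
halves within $\gamma\poly(\log n)$ rounds.

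Several ingredients come from~\cite{GZ23}: the $\Omega(1/d)$ estimate
(Lemma~6 there), the comparison of two consecutive rounds behind the local
limit (Lemma~13), the idea of setting aside the vertices of largest degree
(Lemma~23), and the reduction to deterministic ``good'' graphs. We prove all
that we use. What is new is the accounting over time. In~\cite{GZ23}, the
two-round comparison is non-linear, and three further lemmas (14--16) extend
it to longer intervals from different starting states. Our version is linear
and valid in every configuration, so it can simply be summed. The double count
then replaces the three regimes for the numbers of active and non-stable
vertices (Lemmas~21--23), along with the nested cases of the last regime. We
also need neither the estimate for sets of active vertices (Lemma~7), nor the
maximum degree bound (Theorem~12), nor the two expansion properties of
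$G_{n,p}$ used there.

\paragraph{Roadmap.}
Section~\ref{sec:process} defines the process and proves the global limit.
Section~\ref{sec:simple} deduces a bound in terms of the independence number.
Section~\ref{sec:random} proves the local limit and Theorem~\ref{thm:main}.
Three routine union bounds for $G_{n,p}$ are in Appendix~\ref{app:good}, and
Appendix~\ref{app:related} discusses further related work.

\paragraph{Notation.}
Throughout, $G=(V,E)$ has $n\ge4$ vertices and independence number
$\alpha(G)$, and $\log$ is to base~$2$. We write $N(u)$ for the neighborhood
of $u$, and put $N^+(u)=N(u)\cup\{u\}$ and $N^+(S)=\bigcup_{u\in S}N^+(u)$.
For $S\subseteq V$, let
\[
    d_S(u)=|N^+(u)\cap S|
    \qquad\text{and}\qquad
    w(S)=\sum_{u\in S}\frac1{d_S(u)}.
\]
Note that $d_S(u)$ counts $u$ itself if $u\in S$. The sum $w(S)$ is the one in
the Caro--Wei bound on the independence number~\cite{Caro79,Wei81}.

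\section{The 2-State MIS Process}\label{sec:process}

\begin{definition}[2-State MIS Process~\cite{GZ23}]
Let $B_t$ be the set of black vertices after round $t$, where $B_0\subseteq V$
is arbitrary. The sets of \emph{\textbf{free}}, \emph{\textbf{stable black}}
and \emph{\textbf{active}} vertices are, respectively,
\[
    F_t=V\setminus N^+(B_t),\qquad
    I_t=\{u\in B_t\colon N(u)\cap B_t=\emptyset\},\qquad
    A_t=F_t\cup(B_t\setminus I_t).
\]
Let $\phi_t(u)\in\{\black,\white\}$, for $u\in V$ and $t\ge1$, be independent
fair coins. Active vertices take the color of their next coin, and all others
keep their color. That is,
\begin{equation}\label{eq:rule}
    B_{t+1}=I_t\cup\{u\in A_t\colon \phi_{t+1}(u)=\black\}.
\end{equation}
The set of \emph{\textbf{non-stable}} vertices is $V_t=V\setminus N^+(I_t)$,
and the \emph{\textbf{stabilization time}} is the least $t$ with
$V_t=\emptyset$.
\end{definition}

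\subsection{Basic Properties}

No vertex of $N^+(I_t)$ is active. Hence $I_t\subseteq I_{t+1}$ and
$V_{t+1}\subseteq V_t$, and the set $I_\infty=\bigcup_t I_t$ is independent.
If $u\in V_t$, then either $u$ is free, or $N^+(u)$ contains a black vertex,
which lies outside $I_t$ and is therefore active. Thus
\begin{equation}\label{eq:dom}
    A_t\subseteq V_t\subseteq N^+(A_t).
\end{equation}

For $K\ge1$, let $A_t^K=\{u\in A_t\colon d_{A_t}(u)\le K\}$. The next lemma
charges the activity of a vertex to the event that it ends up in the MIS.

\begin{lemma}\label{lem:budget}
For any graph, any initial coloring, any $u\in V$ and any $K\ge1$,
\[
    \Exp\Bigg[\sum_{t\ge0\colon u\in A_t^K}\frac1{d_{A_t}(u)}\Bigg]
    \le 8\log(4K)\cdot\Pr[u\in I_\infty].
\]
\end{lemma}

\begin{proof}
Condition on $B_t$, and suppose that $u\in A_t^K$. Let $d=d_{A_t}(u)$ and
$r=\lceil\log(2d)\rceil$, so that $2d\le2^r<4d$. With probability
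\[
    2^{-r}(1-2^{-r})^{d-1}\ge2^{-r}(1-d\,2^{-r})\ge\frac1{8d},
\]
$u$ is the unique vertex of $N^+(u)\cap A_t$ whose coins in rounds
$t+1,\dots,t+r$ are all black. In that case $u$ is black after each of these
rounds, so none of its neighbors is then free or stable black. Also, no
neighbor is in $I_t$. By~\eqref{eq:rule}, a neighbor can therefore be in
$B_{t+r}$ only if it is in $A_t$ and its $r$ coins are all black. There is no
such neighbor, so $u\in I_{t+r}$.

Let $R=\lfloor\log(4K)\rfloor\ge r$. We have shown that
$1/d_{A_t}(u)\le8\Pr[u\in I_{t+R}\setminus I_t\mid B_t]$ whenever
$u\in A_t^K$. Now take expectations and sum over $t$. The event
$u\in I_{t+R}\setminus I_t$ occurs for at most $R$ values of $t$, and for none
if $u\notin I_\infty$.
\end{proof}

We use the lemma in two ways. Each term of its sum is at least $1/K$, so
\begin{equation}\label{eq:local}
    \sum_{t\ge0}\Pr[u\in A_t^K]\le8K\log(4K).
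\end{equation}
Taking $K=n$, summing over $u$, and using $|I_\infty|\le\alpha(G)$, we get the
global limit
\begin{equation}\label{eq:global}
    \sum_{t\ge0}\Exp[w(A_t)]\le8\alpha(G)\log(4n).
\end{equation}

\section{A Simple Bound for the 2-State MIS Process}\label{sec:simple}

The following bound suffices for dense random graphs.

\begin{theorem}\label{thm:alpha}
On any graph $G$ and from any initial coloring, the stabilization time is
$O(\alpha(G)\log^2n)$ with probability at least $1-n^{-2}$.
\end{theorem}

\begin{proof}
If $V_t\ne\emptyset$, then $A_t\neq\emptyset$ by~\eqref{eq:dom}, and so
$w(A_t)\ge1$. By~\eqref{eq:global}, the expected stabilization time is at most
$8\alpha(G)\log(4n)$. By Markov's inequality, from any coloring the process
stabilizes within $\lceil16\alpha(G)\log(4n)\rceil$ rounds with probability at
least $1/2$. Apply this to $\lceil2\log n\rceil$ consecutive intervals of that
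length.
\end{proof}

\section{The 2-State MIS Process on Random Graphs}\label{sec:random}

We prove the local limit on activity, list what we need from $G_{n,p}$, and
then carry out the double count.

\subsection{Activity of a Single Vertex}

In this subsection the graph and the initial coloring are arbitrary. We fix a
vertex $u$ and a number $\kappa\ge2$ such that
\[
    |N^+(u)\cap N^+(v)|\le\kappa\quad\text{for all }v\in N(u).
\]
The first lemma says that if $u$ has a fair chance of being free in some
round, then shortly before it has a fair chance of being active with few
active neighbors. The proof adapts that of \cite[Lemma~13]{GZ23}.

\begin{lemma}\label{lem:two}
Let $k\ge1$ be an integer and $K=(\kappa+1)k$. For every $t\ge0$,
\[
    \Pr[u\in F_{t+2}]
    \le(3/4)^k+\Pr[u\in A_t^K]+(3/2)^k\Pr[u\in A_{t+1}^K].
\]
\end{lemma}

\begin{proof}
It suffices to prove the inequality conditionally on $B_t$. We may assume
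$u\in V_t$, as otherwise the left side is $0$. Let $D=N^+(u)\cap A_t$ and
$d=|D|$. By~\eqref{eq:rule}, $u\in F_{t+2}$ requires that
\begin{enumerate}[(i)]
\item no vertex of $D$ has black coins in both rounds $t+1$ and $t+2$.
\end{enumerate}
This has probability $(3/4)^d$, so we are done if $d>k$. If $d\le k$ and
$u\in A_t$, then $u\in A_t^K$ and we are done again. So assume that $d\le k$
and $D\subseteq N(u)$. Let
\[
    Z=\big(N^+(u)\cap A_{t+1}\big)\setminus N^+(D)
    \qquad\text{and}\qquad
    z=\Pr[|Z|\le k].
\]
Whether a vertex is active depends only on the colors in its closed
neighborhood. Hence $Z$ is determined by the coins $\phi_{t+1}(v)$ with
$v\notin D$. Now $u\in F_{t+2}$ also requires that
\begin{enumerate}[(i),start=2]
\item every vertex of $Z$ has a white coin in round $t+2$.
\end{enumerate}
This event involves no coin of $D$, so it is independent of~(i). Its
probability is $\Exp[2^{-|Z|}]\le2^{-k}+z$. Therefore
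\[
    \Pr[u\in F_{t+2}]\le2^{-k}+(3/4)^dz\le(3/4)^k+(3/2)^k\cdot2^{-d}z.
\]
Finally, $2^{-d}z$ is the probability that $|Z|\le k$ and all vertices of $D$
have white coins in round $t+1$. In that event $u\in F_{t+1}$
by~\eqref{eq:rule}, and
\[
    d_{A_{t+1}}(u)\le|N^+(u)\cap N^+(D)|+|Z|\le\kappa d+k\le K.
\]
Thus $2^{-d}z\le\Pr[u\in A_{t+1}^K]$.
\end{proof}

Summing over $t$ gives the local limit.

\begin{lemma}\label{lem:rare}
There is an absolute constant $C$ such that, for every $0<\varepsilon\le1$ and
every integer $T\ge C\varepsilon^{-2.41}\kappa\log\kappa$,
\[
    \sum_{0\le t<T}\Pr[u\in A_t]\le\varepsilon T.
\]
\end{lemma}

\begin{proof}
Denote the sum by $a$. If $t\ge1$ and $u\in B_t\setminus I_t$, then
$u\in A_{t-1}$ and $\phi_t(u)=\black$. Hence
$\Pr[u\in A_t]\le\Pr[u\in F_t]+\frac12\Pr[u\in A_{t-1}]$, and so
$a\le2+\sum_{2\le t<T}\Pr[u\in F_t]+a/2$. With $k$ and $K$ as in
Lemma~\ref{lem:two}, that lemma and~\eqref{eq:local} give
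\[
    a\le4+2\sum_{2\le t<T}\Pr[u\in F_t]
    \le2(3/4)^k\,T+36(3/2)^kK\log(4K).
\]
Choose $k=\lceil\log_{4/3}(4/\varepsilon)\rceil$, which makes the first term
on the right at most $\varepsilon T/2$. We have
$K\log(4K)=O(k^2\kappa\log\kappa)$ and $(3/2)^k=O(\varepsilon^{-\beta})$,
where $\beta=\log_{4/3}(3/2)<1.41$. So the second term is
$O(\varepsilon^{-1.41}\kappa\log\kappa)$, which is at most $\varepsilon T/2$
if $C$ is large enough.
\end{proof}

\subsection{Good Graphs}

\begin{definition}[Good Graphs]\label{def:good}
Let $s\ge1$ be an integer, $\lambda\ge1$ and $\kappa\ge2$. A graph $G$ is
\emph{$(s,\lambda,\kappa)$-good} if:
\begin{enumerate}[(P1)]
\item $\alpha(G)\le s$;
\item $\sum_{u\in S}d_W(u)\le\lambda|W|$ for all $S\subseteq W\subseteq V$
with $|S|\le s$;
\item $|N^+(u)\cap N^+(v)|\le\kappa$ for all adjacent $u,v\in V$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:good}
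For $0<p\le1$, with probability at least $1-3n^{-2}$ a graph drawn from
$G_{n,p}$ is $(s,\lambda,\kappa)$-good, where $s=\lceil6\ln(n)/p\rceil$,
$\lambda=85\ln n$ and $\kappa=2+6(np^2+\ln n)$.
\end{lemma}

Each property takes one union bound; see Appendix~\ref{app:good}.

\subsection{Analysis on Good Graphs and on
\texorpdfstring{$G_{n,p}$}{Gnp}}

\begin{theorem}\label{thm:good}
On any $(s,\lambda,\kappa)$-good graph and from any initial coloring, the
stabilization time is
$O(\lambda^2\log^2n+\lambda^{2.41}\kappa\log\kappa\cdot\log n)$ with
probability at least $1-n^{-2}$.
\end{theorem}

We first bound the number of vertices that a set $A$ can dominate, in terms of
the hubs it contains and of $w(A)$. This step is deterministic.

\begin{lemma}\label{lem:cover}
Let $G$ be $(s,\lambda,\kappa)$-good, let $W\subseteq V$, and let $H$ consist
of $\min\{s,|W|\}$ vertices of $W$ with the largest values of $d_W$. For every
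$A\subseteq W$,
\[
    |N^+(A)\cap W|\le\sum_{u\in A\cap H}d_W(u)+\frac{\lambda^2|W|}{s}\,w(A).
\]
\end{lemma}

\begin{proof}
Assume $A\neq\emptyset$, and let $m=\min\{s,|A|\}$. By (P2), the $m$ largest
values of $d_A$ on $A$ have average at most $\lambda|A|/m$. The average of
$d_A$ over all of $A$ is no larger, so $w(A)\ge m/\lambda$ by the convexity of
$1/x$. The last term in the lemma is thus at least $m\cdot\lambda|W|/s$.

If $m=s$, this is at least $|W|$ and we are done. Otherwise $m=|A|$. If there
is a vertex $u\in A\setminus H$, then $|H|=s$, and (P2) applied to
$H\subseteq W$ gives $d_W(u)\le\lambda|W|/s$. So the right side in the lemma
is at least $\sum_{u\in A}d_W(u)\ge|N^+(A)\cap W|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:good}]
With $C$ as in Lemma~\ref{lem:rare}, let
\[
    T=\big\lceil32\lambda^2\log(4n)+C(4\lambda)^{2.41}\kappa\log\kappa\big\rceil.
\]
Let $W=V_0$, and let $H$ be as in Lemma~\ref{lem:cover}. Both sets are fixed
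by the initial coloring. The sets $V_t$ decrease, so \eqref{eq:dom} gives
$A_t\subseteq W$ and $V_t\subseteq N^+(A_t)\cap W$ for all $t$. Applying
Lemma~\ref{lem:cover} to each $A_t$, we obtain
\begin{align*}
    T\cdot\Exp[|V_T|]
    \le\sum_{0\le t<T}\Exp[|V_t|]
    &\le\sum_{u\in H}d_W(u)\sum_{0\le t<T}\Pr[u\in A_t]
      +\frac{\lambda^2|W|}{s}\sum_{0\le t<T}\Exp[w(A_t)]\\
    &\le\lambda|W|\cdot\frac{T}{4\lambda}
      +\frac{\lambda^2|W|}{s}\cdot8s\log(4n)
    \le\frac{T|W|}{2}.
\end{align*}
In the second line, the first term comes from (P2) and Lemma~\ref{lem:rare}
with $\varepsilon=1/(4\lambda)$, which applies by (P3). The second term comes
from \eqref{eq:global} and (P1).

Thus $\Exp[|V_T|]\le|V_0|/2$ for every initial coloring. By the Markov
property, $\Exp[|V_{iT}|]\le2^{-i}n$ for all $i\ge0$. For
$i=\lceil3\log n\rceil$ this gives $\Pr[V_{iT}\ne\emptyset]\le n^{-2}$.
\end{proof}

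\paragraph{Proof of Theorem~\ref{thm:main}.}
If $p=0$, the graph is $(n,1,2)$-good and (a) follows from
Theorem~\ref{thm:good}. If $p>0$, then by Lemma~\ref{lem:good}, with
probability at least $1-3n^{-2}$ the graph is $(s,\lambda,\kappa)$-good with
$s=O(p^{-1}\log n)$, $\lambda=O(\log n)$ and $\kappa=O(\gamma)$. Fix such a
graph and any initial coloring. Theorem~\ref{thm:good} gives the bound
$O(\log^4n+\gamma\log\gamma\cdot\log^{3.41}n)$, which is (a) because
$\gamma\ge\log n$. Theorem~\ref{thm:alpha} and (P1) give (b). \qed

\begin{remark}
Theorem~\ref{thm:good} also applies to graphs that are far from random. For
example, a triangle-free graph of arboricity $a\ge1$ is $(n,2a+1,2)$-good, so
its stabilization time is $O(a^2\log^2n+a^{2.41}\log n)$ w.h.p. The argument
for bounded arboricity in \cite[Theorem~11]{GZ23} allows triangles, but its
bound is exponential in $a$.
\end{remark}

\appendix
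\section*{APPENDIX}

\section{Proof of Lemma~\ref{lem:good}}\label{app:good}

If $X$ is binomial with mean $\mu$, and $x>0$ satisfies $x\ge6\mu$, then a
union bound over all sets of $j=\lceil x\rceil$ trials gives the standard
estimate
\begin{equation}\label{eq:tail}
    \Pr[X\ge x]\le(e\mu/j)^j\le2^{-x}.
\end{equation}
We show that each property fails with probability at most $n^{-2}$.

\emph{Property (P1).} An independent set of size $s+1$ exists with probability
at most
\[
    n^{s+1}(1-p)^{s(s+1)/2}\le\big(ne^{-ps/2}\big)^{s+1}\le n^{-2}.
\]

\emph{Property (P2).} Fix $S\subseteq W$ with $|S|\le s$ and $|W|=m\ge1$. Let
$X$ be the number of edges inside $W$ that have an endpoint in $S$. Then
$\sum_{u\in S}d_W(u)\le m+2X$, so the pair $S,W$ violates (P2) only if
$X\ge42m\ln n$. Since $X$ is binomial with mean at most $psm\le7m\ln n$, this
has probability at most $2^{-42m\ln n}\le n^{-29m}$, by~\eqref{eq:tail}. There
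are at most $(2n)^m\le n^{2m}$ pairs for each $m$, and
$\sum_{m\ge1}n^{-27m}\le n^{-2}$.

\emph{Property (P3).} The number $X$ of common neighbors of two given vertices
$u,v$ is binomial with mean at most $np^2$, and $|N^+(u)\cap N^+(v)|\le X+2$.
By~\eqref{eq:tail}, $\Pr[X\ge6(np^2+\ln n)]\le2^{-6\ln n}\le n^{-4}$, and
there are fewer than $n^2$ pairs $u,v$. \qed

\section{Other Related Work}\label{app:related}

The 2-state MIS process is a randomized parallel form of a sequential
self-stabilizing rule~\cite{SRR95,HHJS03}. Goles et al.~\cite{GLMRR23} study
related finite-state MIS dynamics. The idea of bounding the convergence time
of such dynamics by the independence number, as in Theorem~\ref{thm:alpha},
goes back to their work.

Fast self-stabilizing MIS algorithms for wider classes of graphs are known
under other assumptions. Emek and Keren~\cite{EK21} treat graphs with a known
bound on the diameter, in the stone age model. Giakkoupis, Turau and
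Ziccardi~\cite{GTZ24} obtain $O(\log n)$ rounds w.h.p.\ in the beeping model,
when all vertices know a common upper bound, polynomial in $n$, on the maximum
degree. In both cases the number of states grows with the known bound.
Brinker, Emek and Louidor~\cite{BEL26} obtain $O(\log^2n)$ rounds w.h.p.\ on
general graphs, in a model where each half-edge hosts a constant-size
automaton.

\small
\begin{thebibliography}{99}

\bibitem{ABI86}
N.~Alon, L.~Babai, and A.~Itai.
A fast and simple randomized parallel algorithm for the maximal independent
set problem.
\emph{J. Algorithms}, 7(4):567--583, 1986.

\bibitem{BEL26}
L.~Brinker, Y.~Emek, and O.~Louidor.
Self-stabilizing algorithms in the uniform port model.
arXiv:2607.08244, 2026.

\bibitem{Caro79}
Y.~Caro.
New results on the independence number.
Technical report, Tel Aviv University, 1979.

\bibitem{CK10}
A.~Cornejo and F.~Kuhn.
Deploying wireless networks with beeps.
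In \emph{Proc.\ DISC}, 2010.

\bibitem{EK21}
Y.~Emek and E.~Keren.
A thin self-stabilizing asynchronous unison algorithm with applications to
fault tolerant biological networks.
In \emph{Proc.\ PODC}, pages 93--102, 2021.

\bibitem{GTZ24}
G.~Giakkoupis, V.~Turau, and I.~Ziccardi.
Self-stabilizing MIS computation in the beeping model.
In \emph{Proc.\ DISC}, 2024. arXiv:2405.04266.

\bibitem{GZ23}
G.~Giakkoupis and I.~Ziccardi.
Distributed self-stabilizing MIS with few states and weak communication.
In \emph{Proc.\ PODC}, 2023. Statement numbers refer to arXiv:2301.05059.

\bibitem{GLMRR23}
E.~Goles, L.~Leal, P.~Montealegre, I.~Rapaport, and M.~R\'ios-Wilson.
Distributed maximal independent set computation driven by finite-state
dynamics.
\emph{Int. J. Parallel Emergent Distrib. Syst.}, 38(1):85--97, 2023.

\bibitem{HHJS03}
S.~M. Hedetniemi, S.~T. Hedetniemi, D.~P. Jacobs, and P.~K. Srimani.
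Self-stabilizing algorithms for minimal dominating sets and maximal
independent sets.
\emph{Comput. Math. Appl.}, 46:805--811, 2003.

\bibitem{Luby86}
M.~Luby.
A simple parallel algorithm for the maximal independent set problem.
\emph{SIAM J. Comput.}, 15(4):1036--1053, 1986.

\bibitem{SRR95}
S.~K. Shukla, D.~J. Rosenkrantz, and S.~S. Ravi.
Observations on self-stabilizing graph algorithms for anonymous networks.
In \emph{Proc.\ 2nd Workshop on Self-Stabilizing Systems}, 1995.

\bibitem{Wei81}
V.~K. Wei.
A lower bound on the stability number of a simple graph.
Technical memorandum, Bell Laboratories, 1981.

\end{thebibliography}

\end{document}
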